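# Group Laws on Phase Space with Hamiltonian Error Dynamics, and a Global Darboux Theorem for Exact Symplectic Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lie group law on the phase space of a mechanical system provides a global tracking error. The semidirect product law recently proposed for Euler-Poincaré systems does not preserve the symplectic form when the configuration group is non-abelian. This paper asks when some other law does. For a fully-actuated system, such *canonical* laws are exactly those whose error dynamics are Hamiltonian for the standard form, for every reference and without feedback cancellation. We prove that every connected Lie group with an exact left-invariant symplectic form is symplectomorphic to $T^*(\mathbf K\times\mathbb R^r)$, where $\mathbf K$ is a maximal compact subgroup and $r$ is at least the semisimple rank of $\mathbf K$. Exactness is automatic for simply connected groups. It follows that the phase space of a closed manifold has a canonical law if and only if it is symplectomorphic to the phase space of a torus. In contrast, $T^*\mathbf{SE}(n)$ has a canonical law, isomorphic to the orientation-preserving affine group. The phase space of $\mathbf{SO}(3)\times\mathbb T^b\times\mathbb R^c$ has one if and only if $c\ge3$.

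## 1 Introduction

A tracking controller acts on an error between an actual and a desired state, and its design is simplest when the error system inherits the structure of the plant. In Fujimoto et al. (2003), generalised canonical transformations are used to obtain error systems that are again port-Hamiltonian. That construction works in coordinates. Intrinsic errors were developed in Bullo and Murray (1999), and in Welde and Kumar (2024) they give almost global tracking for fully-actuated systems on homogeneous Riemannian manifolds.

Equivariant systems theory builds a global error from a transitive symmetry of the whole state space (Mahony et al., 2020). In Hampsey et al. (2024), this idea is applied to mechanics by giving the cotangent bundle of a Lie group $\mathbf G$ the semidirect product law $\mathbf G\ltimes\mathfrak g^*$. The approach is developed further in Hampsey et al. (2025, 2026). The error dynamics have Euler-Poincaré form once a gyroscopic term has been absorbed into the input. The translations of this group are not canonical transformations (see Esen and Gümral, 2015). It is natural to ask whether a better choice of group would unite the two approaches, giving an error that is both a global group difference and a canonical transformation.

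Lie groups with a left-invariant symplectic form have their own literature. Semisimple groups carry no such form, and unimodular groups that carry one are solvable (Chu, 1974; Lichnerowicz and Medina, 1988). The affine group is a standard example (Ooms, 1980; Bordemann et al., 1993). Reduction by normal subgroups is developed in Medina and Revoy (1991), Dardié and Medina (1996) and Baues and Cortés (2016). Global canonical coordinates exist on coadjoint orbits of exponential solvable groups (Pedersen, 1988), and orbits with a suitable invariant polarisation are twisted cotangent bundles (Pukanszky, 1990; Duval et al., 1992). These results begin with a given group. In our problem the symplectic manifold is given and the group is unknown, so we cannot assume solvability or an invariant polarisation.

In this paper, we first show that, for a fully-actuated system, Hamiltonian error dynamics force the symplectic form to be invariant under the group (Theorem 3.1). The main result is a symplectic version of the Cartan-Malcev-Iwasawa decomposition: a connected Lie group with an exact left-invariant symplectic form is symplectomorphic to $T^*(\mathbf K\times\mathbb R^r)$, with $r$ at least the semisimple rank of its maximal compact subgroup $\mathbf K$ (Theorem 4.2). The proof uses the known reduction procedure. Its new element is to carry through the reductions a complete Lagrangian fibration that is invariant only under $\mathbf K$.

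The theorem yields both obstructions and constructions. It settles the existence of a canonical law for every closed configuration manifold (Corollary 4.3), and produces such a law on $T^*\mathbf{SE}(n)$ (Corollary 4.4). For $\mathbf{SO}(3)\times\mathbb T^b\times\mathbb R^c$ we find the exact threshold $c\ge3$ (Theorem 5.1). Thus the attitude of a rigid body has no canonical group error, while its full pose has one. These results concern error geometry, and we do not propose a new stabilising controller.

## 2 Preliminaries

### 2.1 Notation

Configuration manifolds are smooth, connected and without boundary. The cotangent bundle $T^*\mathcal M$ carries the canonical form $\omega=\mathrm dq\wedge\mathrm dp$. Hamiltonian vector fields are defined by $\iota_{X_H}\omega=\mathrm dH$. A group acting on $\mathcal M$ acts on $T^*\mathcal M$ by cotangent lift.

Let $\mathbf S$ be a connected Lie group with Lie algebra $\mathfrak s$. Left translation by $g$ is denoted $\mathrm L_g$. For $\xi\in\mathfrak s$, the right-invariant vector field $\xi^R$ generates the left translations by $\exp(t\xi)$. A *vector group* is a Lie group isomorphic to some $\mathbb R^m$, $m\ge 0$.

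A *symplectic Lie group* is a connected Lie group $\mathbf S$ with a left-invariant symplectic form $\Omega$. We call it *exact* if $\Omega$ has a primitive, which need not be invariant. This is automatic when $H^2(\mathbf S;\mathbb R)=0$, and in particular when $\mathbf S$ is simply connected. The value of $\Omega$ on $\mathfrak s$ is also written $\Omega$, and $\perp$ denotes orthogonality for this form.

### 2.2 Useful facts

In a connected Lie group $\mathbf S$, every compact subgroup lies in a maximal compact subgroup $\mathbf K$. The maximal compact subgroups are connected and conjugate, and $\mathbf S$ is diffeomorphic to $\mathbf K\times\mathbb R^m$ (Hochschild, 1965, Ch. XV). Write $\operatorname{rk}_s\mathbf K$ for the *semisimple rank*, the rank of $[\mathbf K,\mathbf K]$. It vanishes exactly when $\mathbf K$ is a torus, and
$$\dim H^1(\mathbf S;\mathbb R)=\operatorname{rk}\mathbf K-\operatorname{rk}_s\mathbf K. \tag{1}$$
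Both $\dim\mathbf K$ and $\operatorname{rk}_s\mathbf K$ are homotopy invariants of $\mathbf S$. The first is the top degree of its mod 2 homology, and the second is $\sum_{j\ge2}\dim(\pi_j(\mathbf S)\otimes\mathbb Q)$.

We use the following theorem of Mostow (1955, 1962). Let $\mathbf S_1\subset\mathbf S$ be closed and connected, and let $\mathbf K_1\subset\mathbf K$ be maximal compact subgroups of $\mathbf S_1$ and $\mathbf S$. Then there are a linear representation $V$ of $\mathbf K_1$ and a $\mathbf K$-equivariant diffeomorphism
$$\mathbf K\times_{\mathbf K_1}V\cong\mathbf S/\mathbf S_1 \tag{2}$$
that takes $[1,0]$ to the identity coset.

On a symplectic Lie group, closedness of $\Omega$ reads
$$\Omega(z,[x,y])=\Omega([z,x],y)+\Omega(x,[z,y]),\qquad x,y,z\in\mathfrak s. \tag{3}$$
The one-forms $\iota_{\xi^R}\Omega$ are closed, and their classes define the *flux map* $\mathfrak s\to H^1(\mathbf S;\mathbb R)$. This map vanishes on $[\mathfrak s,\mathfrak s]$, because the bracket of two symplectic vector fields is Hamiltonian. Define
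$$f(\mathbf S):=\text{rank of the flux map},\qquad r(\mathbf S):=\tfrac12\dim\mathbf S-\dim\mathbf K .$$

## 3 Group Laws and Hamiltonian Error Dynamics

### 3.1 Mechanical systems and group errors

Consider a fully-actuated system with state $X=(q,p)\in T^*\mathcal M$,
$$\dot X=X_H(X)+\tau^{\mathrm v},\qquad H(q,p)=\tfrac12\,p\big(\mathbb I(q)^{-1}p\big)+\mathcal V(q). \tag{4}$$
Here $\mathbb I$ is a Riemannian metric and $\tau^{\mathrm v}$ is the vertical lift of an arbitrary force $\tau\in T_q^*\mathcal M$. A *reference* $X_d(t)$ is a smooth solution of (4) for some force $\tau_d(t)$.

A *group law* is a Lie group structure on the manifold $T^*\mathcal M$. No compatibility with the projection to $\mathcal M$ is assumed. Its error is
$$e:=X_d^{-1}X .$$
Errors of the form $XX_d^{-1}$ are covered by passing to the opposite law. The law is *canonical* if every left translation preserves $\omega$.

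The law of Hampsey et al. (2024) is
$$(Q_1,P_1)(Q_2,P_2)=(Q_1Q_2,\operatorname{Ad}^*_{Q_2}P_1+P_2),$$
with error $XX_d^{-1}$. Right translation by $(I,P)$ shifts momentum by the left-invariant one-form $P$. This preserves $\omega$ only when $P$ annihilates $[\mathfrak g,\mathfrak g]$.

### 3.2 Error dynamics

Let $\Omega$ be any symplectic form on $T^*\mathcal M$. We say that a law has *Hamiltonian error dynamics for $\Omega$* if, for every reference, the time-varying vector field that governs $e$ when $\tau=0$ preserves $\Omega$. Only local Hamiltonians are required, and feedback may not be used to cancel terms.

**Theorem 3.1.** *For the system (4), a group law has Hamiltonian error dynamics for $\Omega$ if and only if $\Omega$ is left-invariant and is preserved by $X_H$. In particular, it has Hamiltonian error dynamics for $\omega$ if and only if it is canonical.*

*Proof.* Let $\varphi_t$ be the local flow of $X_H$. The error flow from time $0$ to time $t$ is
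$$\mathrm L_{X_d(t)}^{-1}\circ\varphi_t\circ\mathrm L_{X_d(0)}. \tag{5}$$
This proves sufficiency.

For necessity, put $\Omega_Y:=(\mathrm L_Y^{-1})^*\Omega$. The map (5) preserves $\Omega$ exactly when $\varphi_t^*\Omega_{X_d(t)}=\Omega_{X_d(0)}$ on the domain of $\varphi_t$. By full actuation, every smooth curve in $\mathcal M$ defines a reference. Hence any two states $Y_0,Y_1$ are joined by a reference in any time $t>0$, and
$$\varphi_t^*\Omega_{Y_1}=\Omega_{Y_0}\qquad\text{for all }Y_0,Y_1\text{ and all }t>0 .$$
Letting $t\to0$ gives $\Omega_{Y_1}=\Omega_{Y_0}$, which is left invariance. The same identity then gives $\varphi_t^*\Omega=\Omega$. ∎

For $\Omega=\omega$, adding a reference-dependent feedforward potential to $H$ does not change the conclusion, provided the resulting flow is complete. In that case $\varphi_t$ is still a symplectomorphism, and taking $X_d(0)$ to be the identity in (5) shows that $\mathrm L_{X_d(t)}$ must be one.

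For a canonical law, let $J_t$ be a local Hamiltonian of $(\dot X_dX_d^{-1})^R$. Differentiating $X=X_d\,e$ gives the forced error dynamics
$$\dot e=X_{H_E}(e)+\mathrm{DL}_{X_d}^{-1}\tau^{\mathrm v},\qquad H_E:=(H-J_t)\circ\mathrm L_{X_d}. \tag{6}$$

## 4 Global Normal Form

By Theorem 3.1, the problem is to decide which cotangent bundles are symplectic Lie groups. We approach it by determining the symplectic manifold that underlies an arbitrary exact symplectic Lie group.

### 4.1 Reduction

The algebra in the next lemma is standard (see Baues and Cortés, 2016). Some care is needed in choosing the ideal, since the group need not be simply connected.

**Lemma 4.1.** *Let $(\mathbf S,\Omega)$ be an exact symplectic Lie group that is not a vector group. Then $\mathbf S$ has a closed connected normal subgroup $\mathbf A$, with Lie algebra $\mathfrak a\ne0$, of one of three types:*

- *(C) $\mathbf A$ is a central circle;*
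- *(N) $\mathbf A$ is a vector group, $\mathfrak a$ is a minimal ideal, and $\Omega|_{\mathfrak a}$ is nondegenerate;*
- *(I) $\mathbf A$ is a vector group, $\mathfrak a$ is a minimal ideal, and $\Omega|_{\mathfrak a}=0$.*

*The left action of $\mathbf A$ has a momentum map $\mu:\mathbf S\to\mathfrak a^*$. It is the orbit map through $0$ of an affine action of $\mathbf S$ on $\mathfrak a^*$, and this orbit is open. The identity component $\mathbf S_1$ of the stabiliser has Lie algebra $\mathfrak a^\perp$.*

*Put $\mathbf S':=\mathbf S_1$ in type (N) and $\mathbf S':=\mathbf S_1/\mathbf A$ otherwise. Then $\Omega|_{\mathbf S_1}$ descends to a form $\Omega'$ that makes $\mathbf S'$ an exact symplectic Lie group. Moreover $f(\mathbf S')\le f(\mathbf S)$, with strict inequality in type (C).*

*Proof.* If $\mathbf S$ has a central circle, take it as $\mathbf A$. Averaging a primitive of $\Omega$ over $\mathbf A$ shows that its action has a momentum map.

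Otherwise $\mathbf S$ is not abelian. Choose a minimal nonzero ideal $\mathfrak a\subset[\mathfrak s,\mathfrak s]$. It is abelian or semisimple. A semisimple ideal is a direct factor of $\mathfrak s$, and (3) makes it orthogonal to the complementary factor, so $\Omega|_{\mathfrak a}$ would be nondegenerate. But Whitehead's lemma gives $\Omega(x,y)=\kappa(z,[x,y])$ on $\mathfrak a$ for some $z\in\mathfrak a$, where $\kappa$ is the Killing form. This form is zero or has $z\neq0$ in its kernel. Hence $\mathfrak a$ is abelian.

By (3), the form $\Omega|_{\mathfrak a}$ is invariant under $\operatorname{ad}\mathfrak s$. Its kernel is therefore an ideal, so the form is zero or nondegenerate. The closure of $\mathbf A:=\exp\mathfrak a$ is connected, abelian and normal. Its maximal torus is normal in $\mathbf S$, hence central, hence trivial. Thus $\mathbf A$ is a closed vector group. Its action has a momentum map because the flux vanishes on $[\mathfrak s,\mathfrak s]$.

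In all three types, normalise $\mu$ by $\mathrm d\langle\mu,x\rangle=\iota_{x^R}\Omega$ and $\mu(1)=0$. Left invariance gives
$$\mu(gh)=\mu(g)+\operatorname{Ad}^*_{g^{-1}}\mu(h).$$
So $g\cdot\lambda:=\mu(g)+\operatorname{Ad}^*_{g^{-1}}\lambda$ is an affine action with orbit map $\mu$. Nondegeneracy of $\Omega$ makes $\mu$ a submersion, and its differential at the identity has kernel $\mathfrak a^\perp$. The kernel of $\Omega|_{\mathbf S_1}$ is the tangent space to the fibres of $\pi:\mathbf S_1\to\mathbf S'$. These fibres are connected, so $\Omega|_{\mathbf S_1}=\pi^*\Omega'$ with $\Omega'$ left-invariant and symplectic.

In types (N) and (I), $\pi$ is a homotopy equivalence, so $\Omega'$ is exact. In type (C), $\mu:\mathbf S\to\mathbb R$ is a homomorphism. For any $\xi\in\mathfrak s$ with $\mathrm d\mu(\xi)\neq0$, the one-form
$$\alpha:=\iota_{\xi^R}\Omega\,\big|_{\mathbf S_1} \tag{7}$$
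is closed and $\mathbf A$-invariant, and has a nonzero constant value on the generator of $\mathbf A$. Up to scale it is a flat connection on the circle bundle $\pi$. The real Euler class vanishes, so $\pi^*$ is injective on $H^2$ by the Gysin sequence. Again $\Omega'$ is exact.

Finally, $\pi^*$ is injective on $H^1$, and it takes the flux classes of $\mathbf S'$ to the restrictions of the flux classes of elements of $\mathfrak a^\perp$. Thus $f(\mathbf S')\le f(\mathbf S)$. In type (C), the flux classes of $\mathfrak a^\perp$ vanish on the loop $\mathbf A$, while the flux class of $\xi$ does not. The inequality is then strict. ∎

### 4.2 The global Darboux theorem

**Theorem 4.2.** *Let $(\mathbf S,\Omega)$ be an exact symplectic Lie group with maximal compact subgroup $\mathbf K$, and let $r=r(\mathbf S)$. Then*
$$r\ \ge\ \operatorname{rk}\mathbf K-f(\mathbf S)\ \ge\ \operatorname{rk}_s\mathbf K, \tag{8}$$
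*and there is a symplectomorphism*
$$(\mathbf S,\Omega)\cong\big(T^*(\mathbf K\times\mathbb R^r),\omega\big)$$
*that is equivariant for left translation by $\mathbf K$.*

*Proof.* The second inequality in (8) follows from (1). We prove the other claims by induction on $\dim\mathbf S$. For a vector group they are the linear Darboux theorem. The choice of $\mathbf K$ is immaterial, because $\mathrm L_g$ intertwines the actions of $\mathbf K$ and $g\mathbf Kg^{-1}$.

Apply Lemma 4.1. Choose maximal compact subgroups $\mathbf K_1\subset\mathbf S_1$ and $\mathbf K\subset\mathbf S$ with $\mathbf K_1\subset\mathbf K$. The image $\mathbf K'=\pi(\mathbf K_1)$ is maximal compact in $\mathbf S'$. In type (C) this holds because $\pi$ has compact kernel. In the other types, $\pi$ is a homotopy equivalence and is injective on $\mathbf K_1$. By induction we may identify, $\mathbf K'$-equivariantly,
$$\mathbf S'=T^*\mathcal M',\qquad\mathcal M'=\mathbf K'\times\mathbb R^{r'},\qquad r'=r(\mathbf S').$$
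Let $\varpi':\mathbf S'\to\mathcal M'$ be the projection.

In each type we construct a $\mathbf K$-equivariant surjective submersion
$$\varpi:\mathbf S\to\mathcal M\cong\mathbf K\times\mathbb R^r$$
with contractible Lagrangian fibres, such that the Hamiltonian vector field of $F\circ\varpi$ is complete for every smooth function $F$. Lemma A.1 then gives the symplectomorphism.

*Type (C).* The homomorphism $\mu$ vanishes on $\mathbf K$, so $\mathbf K_1=\mathbf K$ and $\mathbf K'=\mathbf K/\mathbf A$. By averaging, choose $\xi$ in (7) to be fixed by $\operatorname{Ad}\mathbf K$. The map $(t,s)\mapsto\exp(t\xi)s$ is a diffeomorphism $\mathbb R\times\ker\mu\to\mathbf S$. In particular $\ker\mu$ is connected and equals $\mathbf S_1$. In these coordinates $\mathbf K$ acts on the second factor only, and
$$\Omega=\pi^*\Omega'+\mathrm dt\wedge\alpha .$$

Let $\mathcal M\subset\mathbf S_1$ be the preimage of the zero section of $T^*\mathcal M'$. It is a principal $\mathbf K$-bundle over $\mathbb R^{r'}$, so $\mathcal M\cong\mathbf K\times\mathbb R^{r'}$. Define $\varpi(t,s)$ by parallel transport of $s$ along its cotangent fibre to the zero section. This is well defined and equivariant, since $\alpha$ is flat and $\mathbf K$-invariant.

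Over a contractible open set $U\subset\mathcal M'$, a flat trivialisation identifies the corresponding part of $\mathbf S$ with $\mathbb R\times\mathbf A\times T^*U$. There $\alpha$ is a nonzero multiple of the angle form on $\mathbf A$. After rescaling $t$, this space is $T^*(\mathbf A\times U)$ with projection $\varpi$. The required properties follow, and $r=r'$.

The rank drops by one and $f$ drops by at least one. Hence
$$r\ge\operatorname{rk}\mathbf K'-f(\mathbf S')\ge\operatorname{rk}\mathbf K-f(\mathbf S).$$

*Type (N).* The group $\mathbf A$ acts simply transitively on $\mathfrak a^*$ by translations. Thus the stabiliser of $0$ is connected, the map $(x,s)\mapsto\exp(x)s$ is a diffeomorphism $\mathfrak a\times\mathbf S_1\to\mathbf S$, and $\mathbf K=\mathbf K_1=\mathbf K'$. For $x,y\in\mathfrak a$, the function $\Omega(x^R,y^R)$ is constant, and $\iota_{x^R}\Omega$ restricts to zero on $\mathbf S_1$. Therefore $\mathbf S$ is the symplectic product $\mathfrak a\times T^*\mathcal M'$. The group $\mathbf K$ acts on the first factor by the linear symplectic maps $\operatorname{Ad}_k$.

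Fix a Lagrangian subspace $\mathfrak l\subset\mathfrak a$. When $\varpi'(s)=(k,y)$, define
$$\varpi(x,s):=\big(k,\ y,\ \operatorname{Ad}_k^{-1}x+\mathfrak l\big)\in\mathbf K\times\mathbb R^{r'}\times\mathfrak a/\mathfrak l .$$
This map is equivariant. Each fibre is the product of an affine Lagrangian subspace and a cotangent fibre.

Along the Hamiltonian flow of $F\circ\varpi$, the point $(k,y)$ is fixed and $x$ moves at constant velocity. The momentum component of $s$ is the integral of a continuous function of $(x,k,y)$. So the flow is complete. Here $r=r'+\frac12\dim\mathfrak a$, and (8) follows from $f(\mathbf S')\le f(\mathbf S)$.

*Type (I).* Identify $\mathbf K'$ with $\mathbf K_1$, and take $V$ as in (2). Choose a $\mathbf K$-invariant connection on the principal bundle $\mathbf S\to\mathbf S/\mathbf S_1$. For $v\in V$, let $\sigma(v)\in\mathbf S$ be the endpoint of the horizontal lift, starting at the identity, of the path $t\mapsto[1,tv]$, $0\le t\le1$. Invariance of the connection gives
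$$\sigma(hv)=h\,\sigma(v)\,h^{-1},\qquad h\in\mathbf K_1 .$$
Let $\mathbf K_1$ act on $\mathcal P:=\mathbf K\times V$ by $(k,v)h=(kh,h^{-1}v)$, and set $\gamma(k,v):=k\sigma(v)$. Then $\gamma(yh)=\gamma(y)h$. The map
$$\mathcal P\times_{\mathbf K_1}\mathbf S_1\to\mathbf S,\qquad[y,s]\mapsto\gamma(y)s$$
is a morphism of principal $\mathbf S_1$-bundles covering (2), and hence a diffeomorphism. Define
$$\varpi(\gamma(y)s):=[y,\varpi'(\pi(s))]\in\mathcal M:=\mathcal P\times_{\mathbf K_1}\mathcal M'\cong\mathbf K\times V\times\mathbb R^{r'} .$$
This is a $\mathbf K$-equivariant surjective submersion. It is invariant under left translation by the normal subgroup $\mathbf A$.

A fibre of $\varpi$ is a left translate of $\pi^{-1}(T^*_m\mathcal M')$. It is a principal $\mathbf A$-bundle over a vector space, so it is contractible. It is isotropic because $\Omega|_{\mathbf S_1}=\pi^*\Omega'$. Its dimension is $\dim\mathfrak a+\frac12\dim\mathbf S'=\frac12\dim\mathbf S$, so it is Lagrangian.

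The Hamiltonian vector field of $F\circ\varpi$ is $\mathbf A$-invariant and, by Noether's theorem, preserves $\mu$. It is therefore tangent to each coset $\gamma(y)\mathbf S_1$. On this coset it projects to the Hamiltonian vector field of $F([y,\cdot])\circ\varpi'$ on $T^*\mathcal M'$, which generates fibre translations and is complete. An invariant lift of a complete vector field to a principal bundle is complete. Thus $\varpi$ has the required properties, and
$$r=r'+d,\qquad d:=\dim V=\dim\mathfrak a-\dim\mathbf K/\mathbf K_1 . \tag{9}$$

The affine action of $\mathbf K$ on $\mathfrak a^*$ has a fixed point, so it is linear about that point. The stabiliser of $0$ in $\mathbf K$ has identity component $\mathbf K_1$. Hence $d$ is the codimension of the $\mathbf K$-orbit of $0$, and Lemma A.2 gives $d\ge\operatorname{rk}\mathbf K-\operatorname{rk}\mathbf K_1$. Adding $r'\ge\operatorname{rk}\mathbf K_1-f(\mathbf S')$ and using $f(\mathbf S')\le f(\mathbf S)$ proves (8). ∎

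### 4.3 Obstructions and existence

Theorem 4.2 says that a phase space with a canonical law is always the phase space of a Lie group, up to a canonical transformation. The bound (8) restricts which groups can occur.

**Corollary 4.3.** *Suppose that a group law on $T^*\mathcal M$ has Hamiltonian error dynamics, for some system (4) and some exact symplectic form $\Omega$.*

1. *If $\mathcal M$ is a connected Lie group $\mathbf G$ with maximal compact subgroup $\mathbf K_{\mathbf G}$, then*
$$\dim\mathbf G-\dim\mathbf K_{\mathbf G}\ge\operatorname{rk}_s\mathbf K_{\mathbf G}.$$
2. *If $\mathcal M$ is closed and of dimension $n$, then $(T^*\mathcal M,\Omega)$ is symplectomorphic to $(T^*\mathbb T^n,\omega)$.*

*In particular, the phase space of a closed $n$-manifold has a canonical law if and only if it is symplectomorphic to $T^*\mathbb T^n$. The phase space of a compact connected Lie group has one if and only if the group is a torus.*

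*Proof.* By Theorem 3.1, $\mathbf S=T^*\mathcal M$ is an exact symplectic Lie group. Its maximal compact subgroup $\mathbf K$ is homotopy equivalent to $\mathcal M$, and $r=\dim\mathcal M-\dim\mathbf K$.

In part 1, $\mathbf K$ and $\mathbf K_{\mathbf G}$ have the same dimension and semisimple rank, so (8) is the claim. In part 2, $\dim\mathbf K=n$ and $r=0$. Then $\mathbf K$ is a torus by (8), and Theorem 4.2 gives the symplectomorphism. Conversely, addition on $T^*\mathbb T^n=\mathbb T^n\times\mathbb R^n$ is a canonical law. ∎

Since $H^2(\mathbf{SO}(3);\mathbb R)=0$, no group law on $T^*\mathbf{SO}(3)$ has Hamiltonian error dynamics for any symplectic form. Replacing the semidirect product by another group therefore cannot repair its failure to be canonical.

Read in the other direction, Theorem 4.2 turns a Lie algebra computation into a group law on a standard phase space.

**Corollary 4.4.** *Let $\mathbf K$ be $\mathbf{SO}(n)$, $\mathbf U(n)$ or the compact symplectic group $\mathbf{Sp}(n)$, and let $\mathbb F$ be $\mathbb R$, $\mathbb C$ or $\mathbb H$ respectively. Then $T^*(\mathbf K\times\mathbb R^n)$ has a canonical law isomorphic to the identity component of $\mathbf{GL}(n,\mathbb F)\ltimes\mathbb F^n$. In particular, $T^*\mathbf{SE}(n)$ has a canonical law isomorphic to $\mathbf{GL}^+(n,\mathbb R)\ltimes\mathbb R^n$.*

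*Proof.* We recall the classical invariant symplectic form on the affine group. Its Lie algebra consists of the $(n+1)\times(n+1)$ matrices over $\mathbb F$ with zero last row. Let $N$ be the shift with $Ne_i=e_{i+1}$ and $Ne_{n+1}=0$, and set
$$\Omega(x,y):=\operatorname{Re}\operatorname{tr}(N[x,y])=\operatorname{Re}\operatorname{tr}([N,x]y).$$
Up to sign, this is the differential of a left-invariant one-form.

If $x$ is in its kernel, the first $n$ columns of $[N,x]$ vanish. Thus $xe_{i+1}=N^ixe_1$ for $0\le i\le n$. The last entries of these vectors are zero, and they run through all entries of $xe_1$. So $x=0$, and $\Omega$ is symplectic.

The group has maximal compact subgroup $\mathbf K$ and dimension $n(n+1)\dim_{\mathbb R}\mathbb F$. This gives $r=n$ in all three cases. Transport its law by Theorem 4.2. The last claim holds because $\mathbf{SE}(n)$ is diffeomorphic to $\mathbf{SO}(n)\times\mathbb R^n$. ∎

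Canonical laws pass to products, and $T^*(\mathbb T^b\times\mathbb R^c)$ has the additive one. Combining the two corollaries, $T^*(\mathbf{Sp}(n)\times\mathbb R^c)$ has a canonical law if and only if $c\ge n$. The bound in Corollary 4.3(1) is therefore attained in every rank.

## 5 Example – the Rigid Body

The manifold $\mathbf{SO}(3)\times\mathbb T^b\times\mathbb R^c$ describes a body with free attitude, $b$ rotors or revolute joints, and $c$ translational degrees of freedom. Corollary 4.3 shows that a canonical law requires $c\ge1$. We now find the exact threshold and then give an explicit error on $\mathbf{SE}(3)$.

### 5.1 The threshold

**Theorem 5.1.** *The phase space of $\mathbf{SO}(3)\times\mathbb T^b\times\mathbb R^c$ has a canonical law if and only if $c\ge3$. For $c\le2$, no group law on it has Hamiltonian error dynamics for any exact symplectic form.*

*Proof.* Existence for $c\ge3$ follows from Corollary 4.4 by taking a product.

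Conversely, suppose the phase space is an exact symplectic Lie group. By homotopy invariance, $\dim\mathbf K=3+b$ and $\operatorname{rk}_s\mathbf K=1$, so $r=c$. The group $\pi_1([\mathbf K,\mathbf K])$ is the torsion subgroup of $\pi_1(\mathbf K)$, which is $\mathbb Z/2$. Hence $\mathbf K=\mathbf{SO}(3)\times\mathbb T^b$.

It suffices to prove $r\ge3$ for every exact symplectic Lie group whose maximal compact subgroup has this form, with $b$ arbitrary. Take a counterexample $\mathbf S$ of least dimension and reduce it as in Theorem 4.2. Since $r'\le r$, the group $\mathbf K'$ is not of this form. The reduction is therefore of type (I), and $\mathbf K_1$ does not contain $\mathbf{SO}(3)$. In particular, $\mathbf K_1$ is a torus and $\mathbf{SO}(3)$ acts nontrivially on $\mathfrak a$.

*A dimension count.* Let $\mathfrak h=\mathfrak{so}(3)$, let $\mathfrak z$ be the Lie algebra of $\mathbb T^b$, and put $\mathfrak a_+:=[\mathfrak h,\mathfrak a]\ne0$. Decompose $\mathfrak s$ into $\mathbf K$-modules as
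$$\mathfrak s=\mathfrak h\oplus\mathfrak p\oplus\mathfrak c,\qquad\mathfrak a_+\subset\mathfrak p,$$
where $\mathfrak c$ is the centraliser of $\mathfrak h$. The irreducible $\mathbf{SO}(3)$-summands of $\mathfrak p$ have odd dimension at least three.

Let $\mathfrak z_0\subset\mathfrak z$ be the kernel of the action on $\mathfrak p$, and let $\nu$ be its codimension. Put $Y:=\mathfrak h\oplus\mathfrak p\oplus\mathfrak z$ and $m:=\dim(\mathfrak p\cap Y^\perp)$. Exactness gives $\Omega|_{\mathfrak z}=0$. Identity (3) gives $\mathfrak z_0\perp\mathfrak h\oplus\mathfrak p$, because $\mathfrak h\oplus\mathfrak p=[\mathfrak h,\mathfrak h\oplus\mathfrak p]$. Hence
$$6+2b+2r=\dim Y+\dim Y^\perp\ge(3+\dim\mathfrak p+b)+(b-\nu+m).$$
Since $r\le2$, we obtain
$$\dim\mathfrak p-\nu+m\le7. \tag{10}$$

An irreducible $\mathbf K$-summand of $\mathfrak p$ on which $\mathbb T^b$ acts nontrivially has the form $\mathbb R^{2j+1}\otimes\mathbb R^2$ with $j\geq1$, and contributes at most one to $\nu$. So (10) leaves only the $\mathbf{SO}(3)$-modules
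$$\mathfrak p\cong\mathbb R^3,\quad\mathbb R^5,\quad\mathbb R^7,\quad\mathbb R^3\oplus\mathbb R^3,$$
with $\nu=0$ in the first three cases and $\nu\le1$ in the last.

We record two further facts. First,
$$\Omega(x,\eta)=0\qquad\text{whenever }\eta\in\mathfrak h\text{ and }[\eta,x]=0. \tag{11}$$
Indeed, the closed form $\iota_{x^R}\Omega$ has the constant value $\Omega(x,\eta)$ on the velocity of the loop $\exp(t\eta)$, and this loop has finite order in $\pi_1(\mathbf S)$. Second, if $\mathfrak a_+\cong\mathbb R^3$, then the stabiliser $\mathfrak h\cap\mathfrak a^\perp$ is a line. In that case we let $\eta$ span it.

*Case 1: $\mathfrak a_+=\mathfrak p$.* Then $\mathfrak p$ is an ideal, so $\mathfrak a=\mathfrak p$ by minimality. Since $\mathfrak p$ is isotropic, $m\ge\dim\mathfrak p-3-\nu$. Inequality (10) gives $\dim\mathfrak p\le5+\nu$.

In the affine action on $\mathfrak a^*$, the ideal $\mathfrak a$ acts trivially and $\mathfrak c$ preserves the unique fixed point of $\mathbf{SO}(3)$. About this point, $\mathbf S$ acts linearly, through $\mathbf{SO}(3)$ and a connected group that commutes with it. Three possibilities remain.

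- If $\mathfrak p\cong\mathbb R^3$, then $\operatorname{ad}_\eta$ has exactly two rotation planes in $\mathfrak s$, counted with multiplicity. One lies in $\mathfrak a$, and $\mathfrak h/\mathbb R\eta$ supplies one in $\mathfrak s/\mathfrak a^\perp$. Thus $\mathfrak a^\perp$ is spanned by $\mathfrak a$ and vectors that commute with $\eta$. By (11), $\eta\in(\mathfrak a^\perp)^\perp=\mathfrak a$, which is false.
- If $\mathfrak p\cong\mathbb R^5$, the commuting group consists of scalars. The orbits have dimension at most four, so none is open.
- If $\mathfrak p\cong\mathbb R^3\otimes\mathbb R^2$ and $\nu=1$, the commuting subgroup of $\mathbf{GL}(2,\mathbb R)$ contains a circle and has dimension at least three. It therefore contains $\mathbf{SL}(2,\mathbb R)$. An open orbit is impossible if the Gram determinant is preserved, so this subgroup is $\mathbf{GL}^+(2,\mathbb R)$. The open orbit is the set of $3\times2$ matrices of rank two, which is homotopy equivalent to $\mathbf{SO}(3)$. It is covered by $\mathbf S/\mathbf S_1$, so (2) gives $\dim\mathbf K/\mathbf K_1=3$. Then (9) gives $r\ge3$.

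*Case 2: $\mathfrak a_+\ne\mathfrak p$.* Then $\mathfrak p\cong\mathbb R^3\oplus\mathbb R^3$, $\mathfrak a_+\cong\mathbb R^3$ and $\nu=0$. The loop $\exp(t\eta)$ has infinite order in the fundamental group of the torus $\mathbf K_1$. All flux classes of $\mathbf S'$ vanish on it, because they come from classes on $\mathbf S$. Thus $f(\mathbf S')<\operatorname{rk}\mathbf K_1$, and (8) gives $r'\ge1$.

A compact orbit is not open in $\mathfrak a^*$, so (9) forces $d=1$. The $\mathbf K$-orbit of $0$ is then a sphere. Hence $\mathfrak a$ is $\mathbf K$-irreducible, and $\mathfrak a=\mathfrak a_+$.

The only copy of $\mathbb R^3$ in $\mathfrak{gl}(\mathfrak a)$ is the image of $\mathfrak h$. We may therefore choose $\mathfrak p$ to be the kernel of $\operatorname{ad}:[\mathfrak h,\mathfrak s]\to\mathfrak{gl}(\mathfrak a)$. Write $\mathfrak p=\mathfrak a\oplus\mathfrak w$ as $\mathbf K$-modules. We claim that
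$$\mathfrak w\subset\mathfrak a^\perp,\qquad[\mathfrak w,\mathfrak w]\subset\mathfrak a. \tag{12}$$

For the first inclusion, $\mathfrak w$ acts on $\mathfrak a^*$ by translations. If these were nonzero, equivariance would give all translations. Then $\mathbf S/\mathbf S_1=\mathfrak a^*$ would be contractible, and $\mathbf K_1=\mathbf K$, which is false.

For the second, $[\mathfrak w,\mathfrak w]$ centralises $\mathfrak a$ and is a quotient of $\Lambda^2\mathfrak w\cong\mathbb R^3$, so it lies in $\mathfrak p$. If it did not lie in $\mathfrak a$, the bracket on $\mathfrak p/\mathfrak a$ would be a nonzero multiple of the cross product. Then $(\mathfrak h\oplus\mathfrak p)/\mathfrak a\cong\mathfrak{so}(3)\oplus\mathfrak{so}(3)$. By the theorems of Levi and Weyl, $\mathbf S$ would have a compact subgroup of semisimple rank two, which is also false.

Let $u\ne0$ be a vector of $\mathfrak w$ that commutes with $\eta$, so that $\mathfrak w=\mathbb Ru\oplus[\eta,\mathfrak w]$. For $y\in\mathfrak w$, (3) and (12) give
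$$\Omega(u,[\eta,y])=\Omega(\eta,[u,y])=0 .$$
Thus $u\perp\mathfrak p\oplus\mathfrak z$, and $u\perp\eta$ by (11). Also $\mathfrak a\perp\mathfrak p\oplus\mathfrak z$.

The pairing of $\mathfrak a$ with $\mathfrak h$ has rank two, with kernel $\mathbb R\eta$ in $\mathfrak h$. So there is a nonzero $v\in\mathfrak a$ orthogonal to $\mathfrak h$, and there is $x\in\mathfrak a$ such that $u+x$ is orthogonal to $\mathfrak h$. The vectors $v$ and $u+x$ are independent and lie in $\mathfrak p\cap Y^\perp$. Hence $m\ge2$, contradicting (10). ∎

### 5.2 Error structure and error dynamics on $\mathbf{SE}(3)$

In three dimensions there is a second canonical law, with elementary formulas. It is an instance of the cotangent group of a flat Lie group (Medina and Revoy, 1991). Fix a unit of length. For a pose $(R,x)\in\mathbf{SE}(3)$, put $y=R^\top x$ and define
$$Z:=R\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}\Lambda,\qquad\Lambda:=\begin{pmatrix}\exp y_1&y_3\\0&\exp y_2\end{pmatrix}.$$
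By Gram-Schmidt, this is a diffeomorphism from $\mathbf{SE}(3)$ onto the $3\times2$ matrices of rank two. Let $\Pi\in\mathbb R^{3\times2}$ be the conjugate momentum for the Frobenius pairing $\langle\cdot,\cdot\rangle$. The maps
$$(Z,\Pi)\mapsto\big(R_dZ\Lambda_d,\ R_d\Pi\Lambda_d^{-\top}+\Pi_d\big) \tag{13}$$
change $\langle\Pi,\mathrm dZ\rangle$ by an exact form. They form a group that acts simply transitively, so they are the left translations of a canonical law. Its error is
$$Z_E=R_d^\top Z\Lambda_d^{-1},\qquad\Pi_E=R_d^\top(\Pi-\Pi_d)\Lambda_d^\top . \tag{14}$$

Write $\tilde Z=Z-Z_d$ and $\tilde\Pi=\Pi-\Pi_d$, and express forces in the same matrix coordinates. Differentiating (13) along a reference gives the generator
$$J_t=\big\langle\tilde\Pi,\ \dot R_dR_d^\top Z+Z\Lambda_d^{-1}\dot\Lambda_d\big\rangle-\langle\dot\Pi_d,Z\rangle .$$
The feedforward force $\tau_d$ has potential $-\langle\tau_d,Z\rangle$. Including it in (6) and using Hamilton's equations for the reference yields
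$$\dot Z_E=\frac{\partial H_E}{\partial\Pi_E},\qquad\dot\Pi_E=-\frac{\partial H_E}{\partial Z_E}+R_d^\top(\tau-\tau_d)\Lambda_d^\top,$$
where, up to a function of time,
$$H_E=H(X)-H(X_d)-\mathrm DH(X_d)[X-X_d]-\big\langle\tilde\Pi,\ \dot R_dR_d^\top\tilde Z+\tilde Z\Lambda_d^{-1}\dot\Lambda_d\big\rangle .$$
Here $X-X_d$ is taken in the matrix coordinates, and $H_E$ is regarded as a function of the error through (14).

The error Hamiltonian has a critical point at zero error. It is quadratic in $\Pi_E$ with positive definite leading part. The new input is a linear image of $\tau-\tau_d$ and contains no gyroscopic term.

### 5.3 Frame invariance

The error (14) is unchanged by rotations of the inertial frame, but depends on its origin. Classical results show that some such dependence is unavoidable. The following applies to $\mathbf{SE}(n)$ for $n\ge3$.

**Proposition 5.2.** *Let $\mathbf G$ be a connected Lie group with $\mathfrak g=[\mathfrak g,\mathfrak g]\neq0$. No canonical law on $T^*\mathbf G$ has an error that is invariant under the simultaneous lifted left action of $\mathbf G$ on $X$ and $X_d$.*

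*Proof.* Invariance implies that $\mathbf G$ acts by left translations of the phase space group $\mathbf S$. One of its orbits is the zero section, so $\mathfrak s$ contains a Lagrangian subalgebra isomorphic to $\mathfrak g$. The formula
$$\omega(\nabla_xy,z)=-\omega(y,[x,z])$$
defines a flat, torsion-free, left-invariant connection (Chu, 1974), and it restricts to any Lagrangian subalgebra. A nonzero Lie algebra with such a connection is never perfect (Helmstetter, 1979). ∎

## 6 Conclusion

For fully-actuated mechanical systems, a group error has Hamiltonian dynamics for the standard form, without cancellation, exactly when its group law is canonical. We have shown that every exact symplectic Lie group is globally the phase space $T^*(\mathbf K\times\mathbb R^r)$, with $r$ at least the semisimple rank of $\mathbf K$. This settles the existence of canonical laws for closed configuration manifolds and constructs them for $\mathbf{SE}(n)$. On $\mathbf{SO}(3)\times\mathbb T^b\times\mathbb R^c$, the three translations of a free rigid body are exactly what is needed.

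The obstructions do not exclude canonical errors that are not group differences, or Hamiltonian error dynamics imposed by feedback. We have not found the threshold for every compact group. For example, on $\mathbf{SO}(3)^a\times\mathbb R^c$ with $a\ge2$, our results show that $c\ge a$ is necessary and $c\ge3a$ is sufficient.

## Appendix

Both lemmas are known in substance (Duistermaat, 1980; Bredon, 1972, Ch. IV). We prove the forms used above.

**Lemma A.1.** *Let $(\mathcal X,\Omega)$ be an exact symplectic manifold, and let $\varpi:\mathcal X\to\mathcal M$ be a surjective submersion with contractible Lagrangian fibres. Suppose that $X_{F\circ\varpi}$ is complete for every smooth function $F$ on $\mathcal M$. Let a compact Lie group $\mathbf K$ act symplectically on $\mathcal X$ and smoothly on $\mathcal M$, with $\varpi$ equivariant. Then $\mathcal X$ is $\mathbf K$-equivariantly symplectomorphic to $T^*\mathcal M$.*

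*Proof.* The vector fields $X_{F\circ\varpi}$ are tangent to the fibres and commute. On $\varpi^{-1}(m)$ they depend only on $\mathrm dF(m)$. The time-one flows of $-X_{F\circ\varpi}$ therefore define an action of $T_m^*\mathcal M$ on this fibre. The action is locally free and has open orbits. Since the fibre is connected and simply connected, it is transitive and free.

Thus $\mathcal X$ is an affine bundle modelled on $T^*\mathcal M$, and $\mathbf K$ acts by affine bundle maps. A partition of unity and averaging give an equivariant section $\sigma$. Using it as the origin defines an equivariant diffeomorphism $\Psi:T^*\mathcal M\to\mathcal X$. Writing $\operatorname{pr}$ for the cotangent projection, we have
$$\Psi^*\Omega=\omega+\operatorname{pr}^*\sigma^*\Omega .$$
Indeed, the two sides agree along the zero section, and both are invariant under translation by local closed one-forms.

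By exactness and averaging, $\sigma^*\Omega=\mathrm d\beta$ for a $\mathbf K$-invariant one-form $\beta$. Fibre translation by $\beta$ is equivariant and pulls $\omega+\operatorname{pr}^*\mathrm d\beta$ back to $\omega$. ∎

**Lemma A.2.** *Let a compact Lie group $\mathbf K$ act linearly on a real vector space $W$ of finite dimension. The orbit of any $v\in W$ has codimension at least $\operatorname{rk}\mathbf K-\operatorname{rk}\mathbf K_v$, where $\mathbf K_v$ is the stabiliser.*

*Proof.* Let $\mathbf H$ be a principal stabiliser and $c(W)$ the codimension of a principal orbit. Every stabiliser contains a conjugate of $\mathbf H$. It therefore suffices to prove
$$c(W)\ge\operatorname{rk}\mathbf K-\operatorname{rk}\mathbf H .$$
We use induction on $\dim W$, the case $W=0$ being trivial.

Choose $w\ne0$ in an irreducible summand for a maximal torus. Then $\operatorname{rk}\mathbf K_w\ge\operatorname{rk}\mathbf K-1$. For an invariant inner product, the normal space to the orbit at $w$ splits as $\mathbb Rw\oplus W_1$ under $\mathbf K_w$. By the slice theorem, the principal stabiliser of $\mathbf K_w$ on $W_1$ is conjugate to $\mathbf H$, and $c(W)=1+c(W_1)$. The inductive hypothesis gives
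$$c(W)\ge1+\operatorname{rk}\mathbf K_w-\operatorname{rk}\mathbf H\ge\operatorname{rk}\mathbf K-\operatorname{rk}\mathbf H .$$
∎
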